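# Optimal Communication for Distributed Online Parameter Estimation with Large Unknown Feature Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the model of Xin, Chiu and Sundaram, in which $m\ge2$ agents on a connected graph learn a linear map from streaming $n$-dimensional Gaussian features. The feature means are unknown, have norm at most $\hat\mu$, and may vary over agents and time. The agents can exchange any number of real-valued messages between two samples, and we count the time steps at which they do so. Fix $\epsilon\in(0,1]$, and require every agent to stay within a factor $1+\epsilon$ of the mean squared error of centralized least squares. If $\hat\mu$ is at least $n^2$ times the feature standard deviation $\sigma_x$, we show that the optimal worst-case expected count up to time $N$ grows like $\log N$, with a coefficient that is $(1+o(1))\,n/\log n$ as $n\to\infty$, uniformly over graphs. The lower bound covers all randomized event-triggered protocols and all estimators. We also determine the cost of reaching a single target error on time. With the graph and the dimension $n\ge 2$ fixed, the optimal count is $(n-1+o(1))\log\kappa/\log\log\kappa$ when the target tends to zero and then $\kappa=\hat\mu^2/\sigma_x^2$ tends to infinity.

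## I. Introduction

Agents that learn a common model from separate data streams can reduce their error by pooling what they have seen. Pooling is costly, so the agents must decide how often to do it and when to stop. These decisions are hard when the value of one agent's data depends on what the others have observed.

Xin, Chiu and Sundaram [1] gave finite sample bounds for a distributed least squares algorithm that communicates periodically until a preselected stopping time. Their model allows unknown feature means that depend on the agent and on time. They did not prove a lower bound on communication. Decaying communication rates for recursive estimators are obtained in [2], [3], and [4] studies decentralized rules that stop once the observed features support a target accuracy. The closest worst-case guarantees that we know come from linear bandits, where agents synchronize when the determinant of a Gram matrix has grown by a given factor [5]–[7]. With $m$ agents, dimension $n$ and horizon $N$, this rule stays within a constant factor of the centralized error using $O(mn\log N)$ synchronizations and $O(m^2n\log N)$ messages. The lower bounds of [7], [8] concern regret and do not grow with $N$.

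In this paper, we determine how far the communication in the model of [1] can be reduced when the means may be large. Call a time step with any communication a *phase*.

- We give an algorithm that stays within a fixed factor $1+\epsilon$ of the centralized error. For large $N$, it uses at most $(1+o(1))\frac{n}{\log n}\log N$ phases in expectation, where $o(1)$ refers to $n\to\infty$ (Theorem 1). The coefficient is smaller than that of the determinant rule by a factor of order $m\log n$.
- When the bound $\hat\mu$ on the means is at least $n^2\sigma_x$, no protocol does better, even in the leading constant (Theorems 2 and 3). In contrast, $O(\log N)$ phases suffice in every dimension if the means are known to be zero.
- For a fixed graph and dimension, we find the optimal number of phases for the stopping problem of [1], in the limit of a small target error and then a large $\hat\mu$ (Theorem 4).

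We borrow several ideas. Monitoring a nonlinear function through a linear local condition comes from geometric monitoring [9], which was applied to least squares models in [10]. Random triggers that save a factor of $m$ come from distributed counting [11]. The determinant potential is from [5], and our lower bound uses the rectangle argument for the equality problem [12]. The new ingredients are an inequality that forces each phase either to reduce the error or to multiply the determinant by a large factor (Lemma 3), and a family of means on which this trade-off is attained (Lemma 4).

## II. Notation

We write $A^*$, $\operatorname{tr}A$, $\|A\|$ and $\|A\|_F$ for the transpose, trace, spectral norm and Frobenius norm of a real matrix $A$. For symmetric matrices, $\lambda_{min}$ is the smallest eigenvalue and $\preceq$ is the semidefinite order. The standard basis of $\mathbb R^n$ is $e_1,\dots,e_n$, and $\mathbf 1\{\cdot\}$ is an indicator. Logarithms are natural unless a base is shown. AM–GM refers to the inequality of arithmetic and geometric means.

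## III. Problem Formulation

Let $\mathcal G$ be a connected undirected graph on $m\ge2$ agents. At time $t=1,2,\dots$, agent $i$ observes $x_{i,t}\in\mathbb R^n$, where $n\ge2$, together with
$$y_{i,t}=\Theta x_{i,t}+\eta_{i,t}\in\mathbb R^l. \tag{1}$$

**Assumption 1.** The vectors $x_{i,t}\sim\mathcal N(\mu_{i,t},\sigma_x^2I_n)$ and $\eta_{i,t}\sim\mathcal N(0,\sigma_\eta^2I_l)$ are mutually independent, with $\sigma_x,\sigma_\eta>0$. The means are deterministic with $\|\mu_{i,t}\|\le\hat\mu<\infty$, and $\|\Theta\|\le1$.

An *instance* is a choice of $\Theta$ and of the means that satisfies Assumption 1. Put $\kappa=\hat\mu^2/\sigma_x^2$ and
$$\alpha_t=\sum_{i=1}^m\sum_{j=1}^ty_{i,j}x_{i,j}^*,\qquad \beta_t=\sum_{i=1}^m\sum_{j=1}^tx_{i,j}x_{i,j}^*,\qquad\bar\beta_t=\mathbb E\beta_t.$$
The centralized estimate is $\hat\Theta_t=\alpha_t\beta_t^{-1}$. Given the features, its error is distributed as $\sigma_\eta G\beta_t^{-1/2}$, where $G\in\mathbb R^{l\times n}$ has independent standard normal entries. Its conditional mean squared error in Frobenius norm is therefore
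$$r_t=l\sigma_\eta^2\operatorname{tr}\beta_t^{-1}, \tag{2}$$
with $r_t=\infty$ if $\beta_t$ is singular.

As in [1], there are two time scales. After each sample, a *protocol* runs any finite number of communication steps. In each step, an agent may send arbitrary messages to individual neighbors or stay silent. Agent $i$ then outputs an estimate $\bar\Theta_{i,t}$. All actions of an agent are measurable functions of its data, what it has received (including silence), and a shared random seed independent of the data. The protocol may depend on $\mathcal G,n,l,\sigma_x,\sigma_\eta,\hat\mu$, but not on the instance. Time $t$ is a *phase* if some message is sent at time $t$, and $C_N$ is the number of phases up to time $N$.

**Definition 1.** A protocol is *$\epsilon$-accurate* if there is a time $t_*$ such that, for all instances, all agents and all $t\ge t_*$,
$$\mathbb E\|\bar\Theta_{i,t}-\Theta\|_F^2\le(1+\epsilon)\,\mathbb Er_t.$$
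It is *$(K,\delta)$-accurate* if the same holds with this inequality replaced by
$$\mathbb P\big(\|\bar\Theta_{i,t}-\Theta\|^2>K\,\mathbb Er_t\big)\le\delta.$$
We let $C^\star(\epsilon)$ be the infimum, over $\epsilon$-accurate protocols, of
$$\limsup_{N\to\infty}\ \sup_{\text{instances}}\ \frac{\mathbb EC_N}{\log N}.$$

**Remark 1.** By Markov's inequality, an $\epsilon$-accurate protocol is $((1+\epsilon)/\delta,\delta)$-accurate. We prove the lower bound under this weaker requirement. If the means are known to be zero, then $\mathbb Er_t=ln\sigma_\eta^2/(\sigma_x^2(mt-n-1))$. In that case, pooling at the times $\lceil(1+\epsilon/2)^k\rceil$ is $\epsilon$-accurate, so the cost does not depend on the dimension.

## IV. An Event-Triggered Estimation Algorithm

Following [13], an *information function* is a positive concave function $\phi$ on the positive definite matrices that is homogeneous of degree one. Two examples are $\lambda_{min}$ and
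$$\phi_F(\beta)=1/\operatorname{tr}\beta^{-1}=\min\{\operatorname{tr}(A^2\beta):A=A^*,\ \operatorname{tr}A=1\}.$$
For $\delta\in(0,1]$, a third is
$$\phi_{op}(\beta)=\Big(\phi_F(\beta)^{-1/2}+\big(\sqrt l+\sqrt{2\log(1/\delta)}\big)\lambda_{min}(\beta)^{-1/2}\Big)^{-2}.$$
It is concave because power means of order $-1/2$ are concave and increasing.

Fix an information function $\phi$. Let $\mathcal P$ be the set of symmetric $P$ with $\operatorname{tr}(P\beta)\ge\phi(\beta)$ for all $\beta\succ0$. This is a closed convex set of positive semidefinite matrices. By homogeneity, a supergradient of $\phi$ at $\beta$ belongs to $\mathcal P$ and gives equality at $\beta$. Hence
$$\phi(\beta)=\min_{P\in\mathcal P}\operatorname{tr}(P\beta), \tag{3}$$
and $\phi$ is nondecreasing in the semidefinite order.

The algorithm uses a regularized minimizer in (3). Fix $\epsilon\in(0,1]$ and $q>1$ with $n^{q-1}\le1+\epsilon/4$, which implies $q<4/3$. Define
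$$\Phi(\beta)=\min_{P\in\mathcal P}\operatorname{tr}\big[(\beta^{1/2}P\beta^{1/2})^q\big]. \tag{4}$$
The objective is strictly convex and coercive, so it has a unique minimizer $P(\beta)$. For $X\succeq0$ we have $\operatorname{tr}X^q\le(\operatorname{tr}X)^q\le n^{q-1}\operatorname{tr}X^q$. It follows that $\Phi(\beta)\le\phi(\beta)^q$ and $\operatorname{tr}(P(\beta)\beta)\le(1+\epsilon/4)\phi(\beta)$. By (3), for all $\beta'\succ0$,
$$\phi(\beta')\le(1+\epsilon/4)\,\phi(\beta)+\operatorname{tr}\big[P(\beta)(\beta'-\beta)\big]. \tag{5}$$

---

**Algorithm 1.** *Input:* $\phi,\epsilon,\delta,q$, and a rooted spanning tree of $\mathcal G$.

Hold a phase at time $t_0=\lceil(n+2)/m\rceil$, and afterwards whenever an agent raises an alarm. In a phase at time $s$:

1. Spread the alarm along the tree, sum the local statistics towards the root, and send $\alpha_s,\beta_s$ back to all agents.
2. Every agent outputs $\hat\Theta_s$ until the next phase.
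3. Call $h=\lfloor\log_2\phi(\beta_s)\rfloor$ the *level* of the phase. If this is the $k$-th phase at level $h$, put $b_k=3+\log(k^2/\delta)$.
4. Each agent $i$ draws a fresh exponential variable $\xi_i$ of mean one. Unless another phase occurs first, it raises an alarm at the first $t>s$ with
$$\sum_{j=s+1}^tx_{i,j}^*P(\beta_s)x_{i,j}>\frac{\epsilon\,\xi_i}{4b_k}\,\phi(\beta_s).$$

---

**Remark 2.** A phase takes at most $4(m-1)$ messages, each no larger than those in [1]. The algorithm needs no knowledge of $\sigma_x,\sigma_\eta,\hat\mu$ or $\|\Theta\|$. Unlike the consensus iteration of [1], it uses a spanning tree, and it solves the convex program (4) once per phase.

## V. Analysis of the Error and the Communication Cost

### A. Estimation Error

We first record some facts about the pooled Gram matrix.

**Lemma 1.** *Let Assumption 1 hold. For $mt\ge n+2$ and $mt\ge n+4$, respectively,*
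$$\mathbb E\operatorname{tr}\beta_t^{-1}\le\frac{n}{\sigma_x^2(mt-n-1)},\qquad\mathbb E(\operatorname{tr}\beta_t^{-1})^2\le\frac{n^2}{\sigma_x^4(mt-n-3)^2}.$$
*Moreover, $\mathbb E\operatorname{tr}\beta_t^{-1}\le2\operatorname{tr}\bar\beta_t^{-1}$ for all $t$ beyond a threshold that does not depend on the instance.*

*Proof.* The reciprocal of the $j$-th diagonal entry of $\beta_t^{-1}$ is the squared distance from column $j$ of the $mt\times n$ feature matrix to the span of the other columns. Given those columns, it is $\sigma_x^2$ times a noncentral chi-square variable with $mt-n+1$ degrees of freedom. Such a variable stochastically dominates the central one, whose inverse moments give the first two bounds.

The entries of $(\beta_t-\bar\beta_t)/t$ have variance $O(1/t)$ uniformly over instances, and $m\sigma_x^2I_n\preceq\bar\beta_t/t\preceq m(\sigma_x^2+\hat\mu^2)I_n$. Thus $\operatorname{tr}\beta_t^{-1}/\operatorname{tr}\bar\beta_t^{-1}\to1$ in probability, uniformly over instances. By the second bound, this ratio has a uniformly bounded second moment for large $t$. Its mean therefore also tends to one uniformly. ∎

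To analyze Algorithm 1, we condition on all the features. After a phase at time $s$, the probability of no alarm up to time $t$ is a product over agents, and it equals
$$\exp\Big(-\frac{4b_k}{\epsilon\,\phi(\beta_s)}\operatorname{tr}\big[P(\beta_s)(\beta_t-\beta_s)\big]\Big).$$
The phase times thus have the same law as under the following rule. Draw independent exponential variables $\xi_{h,k}$ of mean one, for $h\in\mathbb Z$ and $k\ge1$. If the $k$-th phase at level $h$ occurs at time $s$, the next phase occurs at the first $t$ with
$$\operatorname{tr}\big[P(\beta_s)(\beta_t-\beta_s)\big]>\frac{\epsilon\,\xi_{h,k}}{4b_k}\,\phi(\beta_s). \tag{6}$$
We use this description from now on.

**Proposition 1.** *Fix $t\ge t_0$, let $s$ be the last phase at or before $t$, and put $R=\phi(\beta_t)/\phi(\beta_s)$. Conditionally on the features, $\mathbb ER\le1+\epsilon$ and $\mathbb P(R>1+\epsilon)\le\delta$.*

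*Proof.* Let $s$ be the $k$-th phase at level $h$, and put $w=\xi_{h,k}/b_k$. By (5) and (6),
$$R\le1+\epsilon(1+w)/4.$$
The integer $j=\lfloor\log_2\phi(\beta_t)\rfloor-h\ge0$ satisfies $j\le2^{j-1}<R$. If $w>1$, this gives $j<1+w/2$, which leaves at most $3w$ values of $j$. Sum over all possible pairs $(j,k)$. With $\xi$ exponential of mean one,
$$\mathbb E[w\mathbf 1\{w>1\}]\le3\sum_{k\ge1}\mathbb E\Big[\frac{\xi^2}{b_k^2}\mathbf 1\{\xi>b_k\}\Big]=3\sum_{k\ge1}e^{-b_k}\Big(1+\frac2{b_k}+\frac2{b_k^2}\Big)\le6\sum_{k\ge1}e^{-b_k}\le\delta.$$
Hence $\mathbb Ew\le2$ and $\mathbb P(w>1)\le\delta$, and both claims follow. ∎

For the spectral norm we will use the following result [14, Propositions 10.1 and 10.3].

**Lemma 2.** *Let $G\in\mathbb R^{l\times n}$ have independent standard normal entries, and fix $A\in\mathbb R^{n\times n}$. With probability at least $1-\delta$,*
$$\|GA\|\le\|A\|_F+\big(\sqrt l+\sqrt{2\log(1/\delta)}\big)\|A\|.$$

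### B. Number of Phases of Algorithm 1

The linear term in (5) can be large while $\phi$ hardly changes. The next lemma shows that this is possible only when the determinant grows by a large factor.

**Lemma 3.** *Let $\beta'\succeq\beta\succ0$ and $D=\det\beta'/\det\beta$. Then*
$$\Phi(\beta')\ge\Phi(\beta)+(q-1)\Big(\frac{\operatorname{tr}[P(\beta)(\beta'-\beta)]}{D}\Big)^q.$$

*Proof.* For $u,w\ge0$,
$$w^q-u^q-qu^{q-1}(w-u)\ge(q-1)(w^{q/2}-u^{q/2})^2.$$
Indeed, the difference of the two sides is $(2-q)w^q+2(q-1)(uw)^{q/2}-qu^{q-1}w$, which is nonnegative by weighted AM–GM.

We pass to matrices as in the usual proof of Klein's inequality. For $X,Y\succeq0$, apply the scalar inequality to each eigenvalue $u$ of $X$ and each eigenvalue $w$ of $Y$. Weight it by the squared inner product of the corresponding unit eigenvectors, and sum. This gives
$$\operatorname{tr}Y^q-\operatorname{tr}X^q-q\operatorname{tr}[X^{q-1}(Y-X)]\ge(q-1)\|Y^{q/2}-X^{q/2}\|_F^2. \tag{7}$$

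Now take
$$X=\beta^{1/2}P(\beta)\beta^{1/2},\qquad Y=\beta^{1/2}P(\beta')\beta^{1/2},\qquad\Delta=\beta^{-1/2}(\beta'-\beta)\beta^{-1/2}.$$
First-order optimality in (4) gives $\operatorname{tr}[X^{q-1}(Y-X)]\ge0$. The matrix $\beta'^{1/2}P(\beta')\beta'^{1/2}$ has the same eigenvalues as $Y+Y^{1/2}\Delta Y^{1/2}$. By convexity of the trace of the $q$-th power,
$$\Phi(\beta')\ge\operatorname{tr}Y^q+q\operatorname{tr}(Y^q\Delta).$$
Combining these facts with (7), we get
$$\Phi(\beta')-\Phi(\beta)\ge(q-1)\Big(\|Y^{q/2}-X^{q/2}\|_F^2+\|\Delta^{1/2}Y^{q/2}\|_F^2\Big)\ge(q-1)\frac{\operatorname{tr}(X^q\Delta)}{1+\|\Delta\|}.$$
The last step is the Cauchy–Schwarz inequality applied to
$$\|\Delta^{1/2}X^{q/2}\|_F\le\|\Delta\|^{1/2}\|Y^{q/2}-X^{q/2}\|_F+\|\Delta^{1/2}Y^{q/2}\|_F.$$

Hölder's inequality in an eigenbasis of $X$ gives $(\operatorname{tr}X\Delta)^q\le\operatorname{tr}(X^q\Delta)(\operatorname{tr}\Delta)^{q-1}$. The result follows because $1+\|\Delta\|\le1+\operatorname{tr}\Delta\le\det(I_n+\Delta)=D$ and $\operatorname{tr}(X\Delta)=\operatorname{tr}[P(\beta)(\beta'-\beta)]$. ∎

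For real $M\ge1$, define
$$g(M)=\log\frac{\epsilon\,((q-1)M)^{1/q}}{8\pi b_M},\qquad b_M=3+\log(M^2/\delta).$$
This function is increasing, since its derivative with respect to $\log M$ is $1/q-2/b_M>0$.

**Theorem 1.** *Let Assumption 1 hold, and let $\epsilon,\delta\in(0,1]$. Run Algorithm 1 with any information function and $q=1+\log(1+\epsilon/4)/\log n$. For every $N\ge t_0$ and every $M_0\ge1$ with $g(M_0)\ge1$,*
$$\mathbb EC_N\le\Big(\frac n{g(M_0)}+10M_0\Big)\log\big(mn(n+\kappa)N\big). \tag{8}$$
*For fixed $\epsilon,\delta$ and $n\to\infty$, the choice $M_0=n/\log^2n$ makes the first factor equal to $\frac n{\log n}\big(1+O(\frac{\log\log n}{\log n})\big)$. Moreover, for every agent $i$ and every $t\ge t_0$:*

*(a) If $\phi=\phi_F$, then $\mathbb E\big[\|\bar\Theta_{i,t}-\Theta\|_F^2\mid\text{features}\big]\le(1+\epsilon)r_t$.*

*(b) If $\phi=\phi_{op}$, then with probability at least $1-2\delta$,*
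$$\|\bar\Theta_{i,t}-\Theta\|\le\sqrt{1+\epsilon}\;\sigma_\eta\bigg(\sqrt{\operatorname{tr}\beta_t^{-1}}+\frac{\sqrt l+\sqrt{2\log(1/\delta)}}{\sqrt{\lambda_{min}(\beta_t)}}\bigg).$$

*Proof.* The phase times do not depend on the noise. Given the features and the last phase $s$, the error is therefore distributed as $\sigma_\eta G\beta_s^{-1/2}$. Parts (a) and (b) follow from Proposition 1 and Lemma 2.

To prove (8), condition on the features. Let $s_1<\dots<s_{M+1}\le N$ be the phases at level $h$, and suppose $M\ge1$. Put $D_k=\det\beta_{s_{k+1}}/\det\beta_{s_k}$ and $B_h=\sum_{k\le M}\log D_k$. At these phases, $\phi\ge2^h$ and $\Phi\le2^{q(h+1)}$. Summing Lemma 3 and using (6), we obtain
$$(q-1)\sum_{k=1}^M\Big(\frac{\epsilon\,\xi_{h,k}}{8b_MD_k}\Big)^q\le1.$$
By AM–GM,
$$Mg(M)\le B_h+Z_h,\qquad Z_h=\sup_{j\ge0}\sum_{k=1}^j\log\frac1{\pi\xi_{h,k}}.$$
Since $\mathbb E\xi_{h,k}^{-1/2}=\sqrt\pi$, the products $\prod_{k\le j}(\pi\xi_{h,k})^{-1/2}$ form a nonnegative martingale of mean one. The maximal inequality gives $\mathbb P(Z_h>z)\le e^{-z/2}$, so $\mathbb EZ_h\le2$. As $g$ is increasing, level $h$ contains at most
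$$M_0+1+(B_h+Z_h)/g(M_0)$$
phases. This also holds, with $B_h=0$, for levels with at most one phase.

Let $\Gamma=\operatorname{tr}\beta_N\cdot\operatorname{tr}\beta_{t_0}^{-1}$, so that $\beta_N\preceq\Gamma\beta_{t_0}$. All levels that occur lie in a set of at most $2+\log_2\Gamma$ integers determined by the features. Also $\sum_hB_h\le n\log\Gamma$. Hence
$$\mathbb E[C_N\mid\text{features}]\le\frac{n\log\Gamma}{g(M_0)}+(M_0+3)(2+\log_2\Gamma).$$
Apply Jensen's inequality to each factor of $\Gamma$ and use Lemma 1. This gives $\mathbb E\log\Gamma\le\log(mn(n+\kappa)N)$. The right side exceeds 2, and (8) follows. Finally, $g(n/\log^2n)=\log n-O(\log\log n)$. ∎

**Remark 3.** The guarantees start once the network holds $n+2$ samples. The bound in [1, Theorem 3] requires each agent to hold a number of samples of order $n(1+\kappa)$. For a fixed number of consensus steps, it also contains a term that does not vanish as $t$ grows.

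### C. A Lower Bound for All Protocols

We now construct random instances. Put $d=n-1$, and let $[k]\in\{1,\dots,d\}$ be the residue of $k$ modulo $d$. Fix $p\in(0,1)$ and $a>0$ with $2a^2\le\hat\mu^2$.

Divide time into consecutive blocks of deterministic lengths $L_1,L_2,\dots\ge0$, with block $k$ ending at $T_k=L_1+\dots+L_k$. Draw in advance *offsets* $z_1,z_2,\ldots\in[0,n^{-1/2}]$. We require that, given the earlier offsets, $z_k$ is uniform on an interval of deterministic length $\zeta_k$. During block $k$, every agent has mean
$$a\,(e_{[k]}+z_ke_n). \tag{9}$$
Independently, draw the entries of $\Theta$ i.i.d. from $\mathcal N(0,p/(nl))$, so that $\mathbb P(\|\Theta\|>1)\le p$.

For a given $k\ge d$, let $c_j$ be the offset of the last block with residue $j$ among blocks $1,\dots,k$. The vector
$$v=e_n-\sum_{j=1}^dc_je_j$$
satisfies $\|v\|^2\le2$ and is orthogonal to the means of the last $d$ of these blocks. Let $Q_k$ be a deterministic number such that, almost surely,
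$$Q_k\ge\frac{2nl\sigma_\eta^2}p+2m\sigma_x^2T_k+ma^2\sum_{j\le k-d}L_j\,(z_j-c_{[j]})^2. \tag{10}$$
For $\nu\ge2$, put
$$V_k=\frac{14\nu}{p^2ma^2L_k\zeta_k^2}.$$

**Lemma 4.** *Split the agents into sets $\mathcal A,\mathcal B$ of size at least $m/\nu$ each. Let $k\ge d$ and $K,\delta>0$, and suppose that:*

*(i) $L_j\ge nL_k\zeta_k^2>0$ for $k-d<j\le k$;*

*(ii) $11KQ_kV_k\le p^2$;*

*(iii) on every instance with $\operatorname{tr}\bar\beta_{T_k}^{-1}\le V_k$, every agent satisfies $\mathbb P\big(\|\bar\Theta_{i,T_k}-\Theta\|^2>2Kl\sigma_\eta^2V_k\big)\le\delta$.*

*Then, with probability at least $1-p-\sqrt{\delta+4p}$, we have $\|\Theta\|\le1$ and a message passes between $\mathcal A$ and $\mathcal B$ during block $k$.*

*Proof.* We compare the construction with a *split experiment*, whose law we denote by $\mathbb P'$. There, during block $k$, the agents of $\mathcal B$ have offset $z'$ in place of $z_k$. Given the earlier offsets, $z'$ is an independent copy of $z_k$. Let $S$ be the event that no message passes between the two sets during block $k$.

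*Step 1: silence carries over to the split experiment.* Let $\mathcal H$ be generated by $\Theta$, the seed, $z_1,\dots,z_{k-1}$, and all data before block $k$. Run the agents of $\mathcal A$ through block $k$ as if nothing arrived from $\mathcal B$. Let $S_{\mathcal A}$ be the event that they send nothing to $\mathcal B$ in this isolated run, and define $S_{\mathcal B}$ likewise. By induction over the communication steps, $S=S_{\mathcal A}\cap S_{\mathcal B}$, and on $S$ the isolated runs agree with the actual run.

Let $f_{\mathcal A}(z)$ and $f_{\mathcal B}(z)$ be the probabilities of these two events, given $\mathcal H$ and given that the relevant set has offset $z$. Given $\mathcal H$ and the offsets, the two sets receive independent data. Writing $f=f_{\mathcal A}f_{\mathcal B}$, Jensen's inequality yields
$$\mathbb P(S)^2=(\mathbb Ef(z_k))^2\le\mathbb E[f(z_k)f(z')]\le\mathbb E[f_{\mathcal A}(z_k)f_{\mathcal B}(z')]=\mathbb P'(S). \tag{11}$$

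*Step 2: the pooled data in the split experiment are informative.* We have $|z_k-z'|\ge p\zeta_k$ with probability at least $1-2p$. Fix such offsets, and let $|x|_\beta^2=x^*\bar\beta_{T_k}^{-1}x$ for the resulting means. If $\bar\beta_{T_k}\succeq c\,xx^*$, then $|x|_\beta^2\le1/c$. Thus $e_{[k]}+z_ke_n$ and $e_{[k]}+z'e_n$ both have squared norm at most $\nu/(ma^2L_k)$. Taking their difference gives $|e_n|_\beta^2\le4V_k/14$.

Each vector $a(e_j+c_je_n)$ is the mean of the agents of $\mathcal A$ in one of the last $d$ blocks. By (i),
$$\sum_{j=1}^d|e_j+c_je_n|_\beta^2\le\frac{\nu}{ma^2L_k\zeta_k^2}\le\frac{V_k}{14}.$$
Since $\sum_jc_j^2\le1$, we conclude that
$$\operatorname{tr}\bar\beta_{T_k}^{-1}=\sum_{j=1}^n|e_j|_\beta^2\le3|e_n|_\beta^2+2\sum_{j=1}^d|e_j+c_je_n|_\beta^2\le V_k.$$
So (iii) applies whenever also $\|\Theta\|\le1$. For a fixed $i\in\mathcal A$, this gives
$$\mathbb P'\big(\|\bar\Theta_{i,T_k}-\Theta\|^2>2Kl\sigma_\eta^2V_k\big)\le\delta+3p. \tag{12}$$

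*Step 3: the isolated run is inaccurate.* Let $\tilde\Theta$ be the output of agent $i$ at time $T_k$ in the isolated run. It is a function of the seed, the data before block $k$, and the data of $\mathcal A$ in block $k$. Let $\tilde\beta$ be the Gram matrix of these data. Given these data, the seed and $z_1,\dots,z_k$, each row of $\Theta$ is Gaussian with precision matrix
$$\Omega=(nl/p)I_n+\tilde\beta/\sigma_\eta^2.$$
Since $v^*e_n=1$, the last entry of each row has conditional variance at least $1/(v^*\Omega v)$. By (10), $\mathbb E[v^*\Omega v]\le Q_k/\sigma_\eta^2$.

Bound the Gaussian density by its maximum and apply Jensen's inequality. For any $u>0$, each entry in the last column of $\tilde\Theta-\Theta$ then has magnitude at most $u$ with probability at most $u\sqrt{2Q_k/\pi}/\sigma_\eta$.

If $\|\tilde\Theta-\Theta\|^2\le2Kl\sigma_\eta^2V_k$, then at least $l/2$ of these entries have magnitude at most $u=2\sigma_\eta\sqrt{KV_k}$. Markov's inequality and (ii) give
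$$\mathbb P'\big(\|\tilde\Theta-\Theta\|^2\le2Kl\sigma_\eta^2V_k\big)\le\sqrt{32KQ_kV_k/\pi}\le p. \tag{13}$$

On $S$ we have $\tilde\Theta=\bar\Theta_{i,T_k}$, so (12) and (13) show that $\mathbb P'(S)\le\delta+4p$. The lemma follows from (11) and $\mathbb P(\|\Theta\|>1)\le p$. ∎

**Theorem 2.** *Let Assumption 1 hold. Let $K\ge1$, $p,\delta\in(0,1)$ and $\nu\in\{3,m\}$. Put*
$$\gamma=\frac{620Kn\nu}{p^4},\qquad\chi=\big(1-p-\sqrt{\delta+4p}\big)\frac{n-1}{\log\gamma},$$
*and suppose that $\kappa\ge2n\gamma^2$. Every $(K,\delta)$-accurate protocol satisfies the following as $N\to\infty$.*

*(a) If $\nu=3$, the worst-case expected number of phases up to time $N$ is at least $\chi\log N-O(1)$.*

*(b) If $\nu=m$, the worst-case expected number of messages up to time $N$ is at least $\frac m2\chi\log N-O(1)$.*

*Proof.* Take $T_k=\lfloor\gamma^{k/d}\rfloor$ for $k\ge1$, and $a^2=n\gamma^2\sigma_x^2$. Let the offsets be independent and uniform on $[0,\zeta]$, where $\zeta^2=1/(n\gamma)$. Then $a^2\zeta^2=\gamma\sigma_x^2$. As $k\to\infty$,
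$$\frac{L_{k-j}}{L_k}\to\gamma^{-j/d}>\frac1\gamma\quad(0\le j<d),\qquad\frac{L_k}{T_k}\to1-\gamma^{-1/d}>\frac1n,\qquad\frac{\gamma T_{k-d}}{T_k}\to1.$$

We verify the conditions of Lemma 4 for all large $k$. The first limit gives (i). The third allows the choice $Q_k=4m\sigma_x^2T_k$ in (10). The second then gives
$$11KQ_kV_k\le\frac{616Kn\nu}{p^2\gamma}\le p^2,$$
which is (ii). Condition (iii) follows from $(K,\delta)$-accuracy and the last part of Lemma 1.

At least $\lfloor d\log N/\log\gamma\rfloor$ blocks end by time $N$. For (a), apply Lemma 4 with $|\mathcal A|=\lfloor m/2\rfloor\ge m/3$ and sum over these blocks. For (b), apply it to each singleton $\mathcal A$, and note that a message crosses exactly two singleton cuts. In both cases, the worst case over instances is at least the expectation, under the construction, of the count multiplied by $\mathbf 1\{\|\Theta\|\le1\}$. ∎

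We can now identify the optimal cost.

**Theorem 3.** *Let Assumption 1 hold with $\hat\mu\ge n^2\sigma_x$, and fix $\epsilon\in(0,1]$. As $n\to\infty$,*
$$C^\star(\epsilon)=\frac n{\log n}\Big(1+O\Big(\frac{\log\log n}{\log n}\Big)\Big).$$
*The implied constant depends only on $\epsilon$. In particular, the estimate is uniform over all connected graphs with $m\ge2$ agents.*

*Proof.* The upper bound is Theorem 1 with $\phi=\phi_F$ and $\delta=1$. For the lower bound, use Remark 1 and Theorem 2(a) with $p=\delta=1/\log^2n$ and $K=2/\delta$. Then $\gamma=3720\,n\log^{10}n$, and $2n\gamma^2\le n^4\le\kappa$ for large $n$. ∎

**Remark 4.** Taking $p=\delta=1/20$ and $K=40$ shows that $C^\star(\epsilon)=\Theta(n/\log n)$ for all $n\ge2$, provided $\hat\mu\ge c\,n^{3/2}\sigma_x$. Here $c$ is a large absolute constant that we have not optimized. If $\hat\mu\ge c\,mn^{3/2}\sigma_x$ and $m$ is at most a fixed power of $n$, then Theorem 2(b) and Remark 2 show that the optimal number of messages is $\Theta(\frac{mn}{\log n}\log N)$ for large $N$.

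**Remark 5.** In the instances (9), all agents have the same mean at every time. They must keep communicating because no agent can tell from its own data that this is so.

## VI. Determining the Stopping Time

In [1], communication ends once a target error is guaranteed. The stopping time is computed in advance, and when the means are unknown their contribution to the Gram matrix is replaced by zero. The pooled data may, however, support the target much earlier. We now ask what it costs to avoid this delay. As in [4], we measure what the data support by the conditional error (2).

**Definition 2.** Fix $\epsilon\in(0,1]$. A protocol *meets the target $\tau>0$ on time* if, for all instances, agents and times,
$$\mathbb E\big[\|\bar\Theta_{i,t}-\Theta\|_F^2\,\mathbf 1\{r_t\le\tau\}\big]\le(1+\epsilon)\tau.$$
Let $C^{stop}(\tau)$ be the infimum, over such protocols, of the worst-case expected total number of phases.

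**Theorem 4.** *Let Assumption 1 hold, and fix $\mathcal G$, $n\ge2$, $l$, $\sigma_x$, $\sigma_\eta$ and $\epsilon\in(0,1]$. As $\kappa\to\infty$, both $\liminf_{\tau\to0}C^{stop}(\tau)$ and $\limsup_{\tau\to0}C^{stop}(\tau)$ equal*
$$(n-1+o(1))\frac{\log\kappa}{\log\log\kappa}.$$

*Proof. Upper bound.* Let $\phi=\phi_F$, extended by zero to singular matrices, and fix any $q$ allowed in Section IV. Put
$$\phi_0=l\sigma_\eta^2/\tau,\qquad\omega=\epsilon\phi_0/8,\qquad\beta_t^+=\beta_t+\omega I_n.$$
Let $s$ be the last phase, with $s=0$ at the start. The agents output $\hat\Theta_s$, or zero if $\beta_s$ is singular. Agent $i$ calls a phase when
$$\sum_{j=s+1}^tx_{i,j}^*P(\beta_s^+)x_{i,j}>\omega/m.$$
Communication ends permanently after the first phase with $\phi(\beta_s)\ge\phi_0$.

The derivative of $\phi$ at $\beta\succ0$ in the direction $I_n$ is $\operatorname{tr}\beta^{-2}/(\operatorname{tr}\beta^{-1})^2\le1$. Hence $\phi(\beta_s^+)\le\phi(\beta_s)+\omega$. If $r_t\le\tau$ and communication has not ended, then (5) gives
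$$\phi_0\le\phi(\beta_t^+)\le(1+\epsilon/4)(\phi(\beta_s)+\omega)+\omega.$$
This implies $\phi(\beta_s)\ge(1-\epsilon/2)\phi_0\ge\phi_0/(1+\epsilon)$. So $r_t\le\tau$ always implies $r_s\le(1+\epsilon)\tau$. Since $s$ depends only on the features, the protocol meets the target on time.

Let $s_1<\dots<s_M$ be the phases with $\phi(\beta_s)<\phi_0$, and put $s_0=0$. There are at most $M+1$ phases in total. Let $D_k=\det\beta^+_{s_k}/\det\beta^+_{s_{k-1}}$. Since $\Phi(\beta_{s_M}^+)\le(2\phi_0)^q$, Lemma 3 gives
$$(q-1)\sum_{k=1}^M\Big(\frac{\epsilon}{16mD_k}\Big)^q\le1.$$
For $M\ge1$, AM–GM then yields
$$M\log\frac{\epsilon((q-1)M)^{1/q}}{16m}\le B,\qquad B=\log\det(I_n+\beta_{s_M}/\omega). \tag{14}$$

Let $U$ be the first time with $\phi(\beta_U)\ge\phi_0$. We have $s_M<U$ and $\lambda_{min}(\beta_{s_M})\le n\phi(\beta_{s_M})<n\phi_0$. Therefore
$$B\le\log(1+8n/\epsilon)+(n-1)\log(1+\operatorname{tr}\beta_U/\omega).$$
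By Lemma 1, $\mathbb P(U>t)\le n^2\phi_0^2/(\sigma_x^4(mt-n-3)^2)$ for $mt\ge n+4$. Thus $\mathbb EU=O(\phi_0/\sigma_x^2)$ when $\phi_0\ge\sigma_x^2$, with a constant independent of $\kappa$ and $\tau$. The event $\{U\ge t\}$ is independent of the features at time $t$, so $\mathbb E\operatorname{tr}\beta_U\le m\sigma_x^2(n+\kappa)\mathbb EU$. Jensen's inequality now gives
$$\mathbb EB\le(n-1)\log(n+\kappa)+O(1).$$

Put $M_0=\log\kappa/(\log\log\kappa)^2$. For large $\kappa$, (14) implies $M\le M_0+B/(q^{-1}\log M_0-O(1))$. Hence $\mathbb EM\le(q+o(1))(n-1)\log\kappa/\log\log\kappa$. Since $q$ can be taken arbitrarily close to one, the upper bound follows.

*Lower bound.* Fix $p\in(0,1/10)$. We apply Lemma 4 with $\nu=3$, $|\mathcal A|=\lfloor m/2\rfloor$, $K=2/p^2$ and $\delta=2p$. Put
$$\rho=\lceil(\log\kappa)^{1/d}\rceil,\qquad J=\lfloor\log\kappa/\log\rho\rfloor-1,$$
and take $\kappa$ large enough that $\rho\ge4$. For a positive integer $L$, set
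$$L_k=L\rho^k,\qquad\zeta_k=(n\rho^k)^{-1/2},\qquad z_k=z_{k-d}+\zeta_ku_k.$$
Here the $u_k$ are independent and uniform on $[0,1]$, and $z_k=0$ for $k\le0$. Then $z_k\le n^{-1/2}$. Condition (i) holds because $nL_k\zeta_k^2=L$. Moreover, $V_k=V=42n/(p^2ma^2L)$ for every $k$.

For small $\tau$, we can choose $L$ and $a^2\in[\hat\mu^2/4,\hat\mu^2/2]$ so that $2l\sigma_\eta^2V=p\tau$. With this choice, $L\to\infty$ as $\tau\to0$. On any instance with $\operatorname{tr}\bar\beta_{T_k}^{-1}\le V$, Lemma 1 then gives $\mathbb Er_{T_k}\le p\tau$, so $\mathbb P(r_{T_k}>\tau)\le p$. By Definition 2 and Markov's inequality, the squared error exceeds $2\tau/p=2Kl\sigma_\eta^2V$ with probability at most $2p$. This is (iii).

For $d\le k\le J$ and $j\le k-d$, we have
$$|z_j-c_{[j]}|\le\sum_{i\ge1}\zeta_{j+id}\le2\zeta_j\rho^{-d/2},\qquad T_k\le2L\rho^J.$$
So we can choose $Q_k$ in (10) with
$$Q_kV\le n\tau+\frac{42n}{p^2}\Big(\frac{16\rho^J}\kappa+\frac{4J}{n\rho^d}\Big)\le n\tau+\frac{42n}{p^2}\Big(\frac{16}\rho+\frac4{n\log\rho}\Big).$$
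Thus (ii) holds for large $\kappa$ and small $\tau$. Summing Lemma 4 over $d\le k\le J$ gives
$$C^{stop}(\tau)\ge(1-p-\sqrt{6p})(J-d+1).$$
Since $J=(d+o(1))\log\kappa/\log\log\kappa$ and $p$ can be arbitrarily small, the lower bound follows. ∎

## VII. Numerical Example

The following calculation shows the effect behind both lower bounds. Let $m=n=2$, and suppose the pooled Gram matrix is $\operatorname{diag}(100,1)$. Each agent then observes one feature of the form $(1000,\pm10)^*$.

| Situation | $\operatorname{tr}\beta^{-1}$ | $\det\beta$ |
|---|---|---|
| Before the new samples | $1.01$ | $100$ |
| Equal signs | $2000301/2020100\approx0.990$ | $2020100$ |
| Opposite signs | $2000301/402020100\approx0.005$ | $402020100$ |

With opposite signs, pooling divides the mean squared error by about 200. With equal signs, it reduces the error by only 2%. Neither agent can tell locally which case has occurred. As Lemma 3 predicts, the nearly useless phase comes with a large increase of the determinant.

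In Theorem 3, each such phase multiplies the determinant by roughly $n$, while the determinant grows only like $N^n$ overall. This accounts for the count $n\log N/\log n$.

## VIII. Conclusion and Future Work

We determined the number of communication phases needed in the model of [1] when the unknown feature means may be large. For $\hat\mu\ge n^2\sigma_x$ and fixed $\epsilon\in(0,1]$, staying within a factor $1+\epsilon$ of the centralized mean squared error costs $(1+o(1))n/\log n$ phases per unit of $\log N$ as $n\to\infty$. For a fixed graph and dimension, meeting one small target on time costs $(n-1+o(1))\log\kappa/\log\log\kappa$ phases as $\kappa\to\infty$.

Our upper bound holds for every $\hat\mu$, but we have not determined the optimal cost when $\hat\mu/\sigma_x$ is of smaller order than $n^{3/2}$. The optimal number of messages when $m$ is superpolynomial in $n$ also remains open.

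## References

[1] L. Xin, G. Chiu, and S. Sundaram, "Finite sample guarantees for distributed online parameter estimation with communication costs," arXiv:2209.06678, 2022.

[2] A. K. Sahu, D. Jakovetić, and S. Kar, "Communication optimality trade-offs for distributed estimation," arXiv:1801.04050, 2018.

[3] X. He, Y. Xing, J. Wu, and K. H. Johansson, "Event-triggered distributed estimation with decaying communication rate," arXiv:2103.06035, 2021.

[4] Y. Yılmaz, G. V. Moustakides, and X. Wang, "Sequential and decentralized estimation of linear regression parameters in wireless sensor networks," arXiv:1301.5701.

[5] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," in *NeurIPS*, 2011.

[6] Y. Wang, J. Hu, X. Chen, and L. Wang, "Distributed bandit learning: Near-optimal regret with efficient communication," in *ICLR*, 2020.

[7] J. He, T. Wang, Y. Min, and Q. Gu, "A simple and provably efficient algorithm for asynchronous federated contextual linear bandits," arXiv:2207.03106, 2022.

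[8] Y. Min, J. He, T. Wang, and Q. Gu, "Cooperative multi-agent reinforcement learning: Asynchronous communication and linear function approximation," in *ICML*, 2023.

[9] A. Lazerson, D. Keren, and A. Schuster, "Lightweight monitoring of distributed streams," in *KDD*, 2016.

[10] M. Gabel, D. Keren, and A. Schuster, "Monitoring least squares models of distributed streams," in *KDD*, 2015.

[11] G. Cormode, S. Muthukrishnan, and K. Yi, "Algorithms for distributed functional monitoring," *ACM Transactions on Algorithms*, vol. 7, no. 2, 2011.

[12] E. Kushilevitz and N. Nisan, *Communication Complexity*. Cambridge University Press, 1997.

[13] F. Pukelsheim, *Optimal Design of Experiments*. Wiley, 1993.

[14] N. Halko, P.-G. Martinsson, and J. A. Tropp, "Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions," *SIAM Review*, vol. 53, no. 2, pp. 217–288, 2011.
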